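# Greed Can Be Steered: Simultaneous Submodular Maximization over $k$-Extendible Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods are nearly optimal for maximizing one submodular function over a $k$-extendible system, but their known guarantees get worse with each extra objective or budget. We prove that this loss is avoidable. For any fixed number of objectives, our algorithm SteeredGreedy finds one independent set that attains the single-objective ratios for all of them at once, up to an arbitrarily small error. These ratios are $k$ for linear, $k+1$ for monotone, and $(k+1)^2/k$ for non-monotone objectives. For $k\ge2$, any fixed number of knapsack constraints can be added at no loss.

Our second algorithm, StationaryRounding, rounds any convex combination $x$ of independent sets to an independent set with marginals exactly $x/k$ and Chernoff-type tail bounds. The factor $k$ is optimal. For arbitrarily many monotone objectives with small marginal values, this gives ratio $k+1$ over $k$ matroids and $k^2+1$ over every $k$-extendible system, again up to a small error. Finally, we show that extendibility is essential: over $k$-systems, $m$ linear objectives cannot be approximated within a ratio below $(k-1)m+1$.

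**Keywords:** Submodular maximization, multi-objective optimization, $k$-extendible systems, $k$-systems, dependent rounding

## 1 Introduction

Submodular functions model diminishing returns in selection problems such as summarization, sensor placement and recommendation. A single function seldom describes such a problem completely. A summary must represent several groups, a sensor network must work in several scenarios, and both must respect budgets. When the constraint is one matroid, these demands can be met together by solving a continuous relaxation and rounding it with a scheme that concentrates (Chekuri et al., 2010).

This paper concerns two much broader classes of constraints, the $k$-systems and their subclass of $k$-extendible systems. On both, the greedy algorithm has ratio $k$ for a linear objective and $k+1$ for a monotone submodular one (Jenkyns, 1976; Fisher et al., 1978). Feldman, Harshaw and Karbasi (2017) obtained $(k+1)^2/k$ for a non-monotone objective over a $k$-extendible system by running greedy on a random sample. They also proved lower bounds of $k$ and $k+1/2$ for the linear and monotone cases.

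These guarantees were not known to survive additional requirements. Maximizing the average of $m$ objectives may leave one of them at zero. Letting the objectives take turns gives a ratio of about $km$. Adding $d$ knapsack constraints raises the non-monotone ratio to about $k+2d$ (Feldman et al., 2023). As Feldman et al. (2017) observe, the continuous relaxation can be solved approximately even over $k$-systems, but one then needs a way to round.

Our first result is that, on $k$-extendible systems, a fixed number of objectives and budgets costs nothing in the ratio. The usual analysis of greedy charges elements of the optimum to the elements that the algorithm selects. We track one account of such charges for each objective, and give more weight to the accounts that fall behind. The algorithm cannot see the accounts, since they depend on the optimum. However, their total movement is bounded. The weights therefore change only a constant number of times, and the changes can be enumerated.

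Our second result is a rounding scheme that uses only extendibility. Selecting an element destroys $k$ units of fractional mass. We regard the destroyed mass as a transition of a Markov chain and select from a stationary distribution of this chain. In expectation, what is selected is then proportional to what is destroyed, for every objective at once.

We complement these results with a lower bound for $k$-systems that grows linearly in the number of objectives. For one objective, the optimal ratios of the two classes agree up to lower-order terms. For several objectives they differ by an unbounded factor. Table 1 summarizes the results.

**Table 1: Summary of Results** (arbitrarily small errors are omitted)

| Objectives | Constraint | Baseline | This paper |
|---|---|---|---|
| fixed $m$, monotone | $k$-extendible | $km+1$ † | $k+1$ |
| fixed $m$, non-monotone | $k$-extendible | – | $(k+1)^2/k$ |
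| one, monotone | $k$-extendible, $d$ knapsacks ‡ | $k+\frac74d+1$ (Li et al., 2022) | $k+1$ |
| one, non-monotone | $k$-extendible, $d$ knapsacks ‡ | $k+2d+O(\sqrt d)$ (Feldman et al., 2023) | $(k+1)^2/k$ |
| any $m$, monotone, small marginals | $k$ matroids | $km+1$ † | $k+1$ |
| any $m$, monotone, small marginals | $k$-extendible | $km+1$ † | $k^2+1$ |
| inapproximability, $m$ linear | $k$-system | $k$ (Badanidiyuru and Vondrák, 2014) | $(k-1)m+1$ |

† By taking turns, assuming small marginals (Appendix A). ‡ For fixed $d$ and $k\ge2$.

The running time of SteeredGreedy is a polynomial whose degree depends on $k$, $m$, $d$ and the accuracy, so it is far slower than the baselines. Two gaps remain open. We do not narrow the gap between $k+1/2$ and $k+1$ for one monotone objective. We also do not know whether the ratio $k^2+1$ can be reduced to $O(k)$.

**Organization:** Section 2 reviews related work, and Section 3 states our results formally. Sections 4 and 5 present and analyze the two algorithms. The hardness results are proved in Appendix A.

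## 2 Related Works

Krause et al. (2008) showed that maximizing the minimum of arbitrarily many monotone submodular functions is inapproximable, even under a cardinality constraint. One must therefore limit the number of objectives, assume small marginals, or relax the constraint. Chekuri et al. (2010) obtained ratio $e/(e-1)+\varepsilon$ for a fixed number of objectives over one matroid. Udwani (2018) and Spaeh and Miyauchi (2025) handle more objectives under a cardinality constraint by reweighting them. Torrico et al. (2017) allow several matroids, but output a union of logarithmically many independent sets. El Halabi et al. (2024) reported knowing of no work on the multi-objective problem even for two matroids. For two matroids, Chekuri et al. (2026) recently treated one submodular objective together with a cardinality requirement.

Swap rounding gives concentration over one matroid (Chekuri et al., 2010). It extends, for linear functions, to matchings and two matroids (Chekuri et al., 2011), and in these cases it preserves more mass than our scheme. Contention resolution gives ratio $O(k)$ for one objective under $k$ matroids and a fixed number of knapsacks (Chekuri et al., 2014). The work closest in aim to our rounding is that of Adamczyk et al. (2026) on matroid contention resolution with concentration. Our scheme does not require matroid structure. For one objective over $k$ matroids, local search beats greedy (Feldman and Ward, 2026; Singer and Thiery, 2026), so we make no optimality claim for that subclass.

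We borrow several ideas. The sampling step and the use of an auxiliary algorithm that knows the optimum come from Feldman et al. (2017). Our potential function is that of Blackwell's (1956) approachability theorem, and guessing large elements is standard. Maintaining convex decompositions under exchanges appears in Adamczyk and Włodarczyk (2018). Playing a stationary distribution is familiar from swap regret (Blum and Mansour, 2007).

## 3 Preliminaries and Main Results

### 3.1 Preliminaries

Let $\mathcal N$ be a ground set of size $n$. We write $S+u$ for $S\cup\{u\}$ and $f(u\mid S)$ for $f(S+u)-f(S)$. The function $f$ is *submodular* if $f(u\mid A)\ge f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$. It is *monotone* if all its marginals are non-negative, and *linear* if it is a sum of non-negative element weights. For a vector $D$, we denote its coordinatewise positive part by $D^+$.

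An *independence system* is a non-empty family $\mathcal I\subseteq2^{\mathcal N}$ that is closed under taking subsets. We assume that all singletons are independent. The system is a *$k$-system* if, for every $X\subseteq\mathcal N$, the sizes of the maximal independent subsets of $X$ are within a factor $k$ of each other.

**Definition 1** (Mestre, 2006). An independence system $\mathcal I$ is *$k$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $u\notin B$ and $A+u\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le k$ satisfies $(B\setminus Y)+u\in\mathcal I$.

Functions and systems are accessed through value and independence oracles, and all numbers are rationals of polynomial length. The set $Y$ can be found with $n$ queries. Extend $A+u$ to a maximal independent subset $A'+u$ of $B+u$, and let $Y=B\setminus A'$. Definition 1 applied to $A'$ and $B$, together with maximality, gives $|Y|\le k$.

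An instance consists of:

- an independence system $\mathcal I$;
- non-negative submodular objectives $f_1,\dots,f_m$ with positive targets $V_1,\dots,V_m$;
- linear cost functions $c_1,\dots,c_d$.

A set $S$ is *feasible* if $S\in\mathcal I$ and $c_j(S)\le1$ for every $j$. We are promised that some unknown feasible set $O$ has $f_i(O)\ge V_i$ for every $i$. A feasible set achieves *ratio $\alpha$* if $f_i(S)\ge V_i/\alpha$ for every $i$. Each non-monotone objective also comes with an upper bound $U_i$ on its value over feasible sets.

### 3.2 Main Contributions

**Theorem 1.** *Fix $k,m,d$ and $\varepsilon\in(0,1)$, with $k\ge2$ if $d>0$. There is a polynomial time algorithm that, given an instance over a $k$-extendible system, returns with probability at least $1/2$ a feasible set $S$ such that, for all $i$ simultaneously,*

$$f_i(S)\ \ge\ \begin{cases}\left(\frac1{k+1}-\varepsilon\right)V_i&\text{if $f_i$ is monotone,}\\[4pt] \frac{k}{(k+1)^2}V_i-\varepsilon U_i&\text{otherwise.}\end{cases}$$

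*If all objectives are monotone, the algorithm is deterministic, and every linear objective obeys $f_i(S)\ge(1/k-\varepsilon)V_i$.*

The conclusion can be checked, so repetition amplifies the success probability. With several objectives, the error for the non-monotone ones is additive. With one objective it becomes multiplicative. Indeed, the optimum is within a factor $n$ of the best feasible set of size at most one, so we can try all relevant powers of $1+\varepsilon$ as $V_1$, with $U_1=(1+\varepsilon)V_1$. This gives the knapsack rows of Table 1.

The next theorem describes our rounding. Its two main cases are a single $k$-extendible system and an intersection of $k$ matroids (a matroid is $1$-extendible).

**Theorem 2.** *Let $\mathcal I_j$ be $k_j$-extendible for $1\le j\le s$, and let $k=\sum_jk_j$. Suppose that $x\in[0,1]^{\mathcal N}$ is given, for every $j$, as a convex combination of sets of $\mathcal I_j$. In polynomial time one can sample $S\in\bigcap_j\mathcal I_j$ with $\Pr[u\in S]=x_u/k$ for every $u$, and with the following property. Let $\eta\in(0,1)$, $\tau>0$ and $a\in[0,1]^{\mathcal N}$, and let $f$ be non-negative, monotone and submodular with marginals at most $1$. Then each of the inequalities*

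$$a(S)\ge(1-\eta)\frac{a\cdot x}{k}-\frac{2\tau}\eta,\qquad (1-\eta)\,a(S)\le\frac{a\cdot x}{k}+\frac{2\tau}\eta,\tag{1}$$

$$f(S)\ge\frac{1-\eta}{k}\sum_ux_uf(u\mid S)-\frac{2\tau}\eta\tag{2}$$

*fails with probability at most $e^{-\tau}$.*

The rounding never queries $f$. If $F$ is the multilinear extension of $f$, then $\sum_ux_uf(u\mid S)\ge F(x)-f(S)$, and so (2) implies $f(S)\ge(1-\eta)F(x)/(k+1)-2\tau/\eta$.

**Theorem 3.** *Consider an instance over a $k$-extendible system with monotone objectives and $d=0$. Let $\alpha=k+1$ if the system is an intersection of $k$ matroids given by separate oracles, and let $\alpha=k^2+1$ otherwise. Suppose that $\varepsilon\in(0,1)$ and*

$$f_i(u\mid\varnothing)\le\frac{\varepsilon^2V_i}{16\,\alpha\ln(2m)}\qquad\text{for all $i$ and $u$.}$$

*Then an independent set $S$ with $f_i(S)\ge(1-\varepsilon)V_i/\alpha$ for all $i$ can be found in expected time polynomial in $n$, $m$, $k$ and $1/\varepsilon$.*

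Our last theorem shows that no ratio independent of $m$ is possible for $k$-systems once $k\ge2$.

**Theorem 4.** *Fix positive integers $k$ and $m$. No algorithm making $2^{o(n)}$ queries achieves, with constant probability, a ratio smaller than $(k-1)m+1$ for $m$ linear objectives over $k$-systems. This holds even when every element contributes only an $O(1/n)$ fraction of each target.*

## 4 Steered Greedy: An Algorithm for a Fixed Number of Objectives

In this section we prove Theorem 1. We first normalize the objectives. A monotone $f_i$ is replaced by $\min\{f_i/V_i,1\}$, which is again monotone and submodular. A non-monotone $f_i$ is replaced by $f_i/U_i$. Every objective is now at most $1$ on feasible sets. Let

$$q=m+d,\quad \xi=\frac\varepsilon2,\quad W=(3k+8)q,\quad \delta=\frac{\xi^2}{20W},\quad \beta=\frac{\delta}{2k+1},\quad \gamma=\frac{\xi\beta}{q}.$$

If all objectives are monotone, let $p=1$ and $\sigma=0$. Otherwise, let $p=1/(k+1)$ and $\sigma=1$.

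The algorithm starts from a guessed feasible set $E$ and treats the costs as additional objectives. Define the vector-valued function $g=(g_1,\dots,g_q)$ by

$$g_i=f_i\quad(i\le m),\qquad g_{m+j}(A)=-\frac{c_j(A\setminus E)}{1-c_j(E)}\quad(j\le d).$$

An element $u\notin S$ is *eligible* for $S\supseteq E$ if $S+u\in\mathcal I$ and, for every $i\le q$,

$$g_i(u\mid E)\le\gamma\qquad\text{and}\qquad g_i(u\mid S)\ge-\beta.$$

If $c_j(E)=1$, we instead set $g_{m+j}=0$ and declare all elements with $c_j(u)>0$ ineligible. By submodularity, an eligible element has $\|g(u\mid S)\|_\infty\le\beta$, and an ineligible element stays ineligible as $S$ grows.

A *plan* consists of:

- a feasible set $E$ with $|E|\le m/\gamma$;
- a set $B$ of banned elements with $|B|\le2m/\beta$;
- a sequence of at most $1+W/\delta$ pairs $(\lambda,t)$, where $t\in\{0,\dots,n\}$ and $\lambda\in[0,1]^q$ has coordinates that are multiples of $\delta$.

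There are $n^{\mathrm{poly}(k,q,1/\varepsilon)}$ plans. Throughout, ties are broken by a fixed order on $\mathcal N$.

> **Algorithm 1: SteeredGreedy**
>
> 1. Put each element in $\mathcal N'$ independently with probability $p$.
> 2. For every plan, construct a candidate as follows.
>    - Let $S\leftarrow E$.
>    - For each pair $(\lambda,t)$ in order, repeat $t$ times: add to $S$ the eligible element $u\in\mathcal N'\setminus B$ maximizing $\lambda\cdot g(u\mid S)$, if there is one.
> 3. Return a feasible candidate satisfying the bounds of Theorem 1, if there is one.

We begin the analysis with a simple consequence of the normalization.

**Lemma 1.** *Let $A_0\subset A_1\subset\dots\subset A_t$ be feasible sets, each having one element more than the previous one. For every $i\le m$, the positive increments of $f_i$ along this chain sum to at most $1$, and the negative increments sum to at least $-1$.*

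*Proof.* Let $P$ be the sum of the positive increments, and let $A^+$ be the set of elements causing them. By submodularity, $f_i(A_0)+P\le f_i(A_0\cup A^+)\le1$. Since $f_i(A_t)\ge0$, the negative increments sum to at least $-(f_i(A_0)+P)\ge-1$. ∎

We now fix the right guess for $E$. Start from $E=\varnothing$, and while some $o\in O$ and $i\le m$ have $f_i(o\mid E)>\gamma$, add $o$ to $E$. Lemma 1 gives $|E|\le m/\gamma$.

The rest of the right plan is produced by Algorithm 2, which knows $O$ and uses the same sample $\mathcal N'$. Its set $Q$ is the part of $O$ that is still available, and its vector $D$ records how far each objective has fallen behind. It looks at whether an element belongs to $\mathcal N'$ only when it *examines* that element.

> **Algorithm 2: Auxiliary Algorithm**
>
> Let $S\leftarrow E$, $Q\leftarrow O\setminus E$, $R,B,Z\leftarrow\varnothing$ and $D,\lambda\leftarrow0$. Repeat the following steps.
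>
> 1. Move all ineligible elements of $Q$ to $Z$. Add to $B$ every $u\notin S\cup O$ with $f_i(u\mid S\cup O)<-\beta$ for some $i\le m$.
> 2. If $Q=\varnothing$ or $\|D^+\|_2>\xi$, stop.
> 3. If $\|D^+-\lambda\|_\infty>2\delta$, reset $\lambda$ to $D^+$, rounded down to multiples of $\delta$.
> 4. Let $u$ be the eligible element outside $R\cup B$ maximizing $w(u)=\lambda\cdot g(u\mid S)$.
> 5. If $w(u)\le0$, let $Y$ consist of one arbitrary element of $Q$. Otherwise, examine $u$:
>    - If $u\notin\mathcal N'$, add $u$ to $R$ and let $Y=Q\cap\{u\}$.
>    - If $u\in\mathcal N'$, then $u$ is *taken*. If $u\in Q$, let $Y=\{u\}$. If $u\notin Q$, choose $Y\subseteq Q$ with $|Y|\le k$ and $(S+u)\cup(Q\setminus Y)\in\mathcal I$.
> 6. Add to $D$ the vector
> $$X=\sum_{o\in Y}g(o\mid S)-\mathbf 1[u\text{ is taken}]\,\bigl(k+\sigma\mathbf 1[u\in O]\bigr)\,g(u\mid S).$$
> 7. Remove $Y$ from $Q$. If $u$ is taken, add it to $S$.

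By induction, $S\cup Q\in\mathcal I$, and $Q$ is disjoint from $S\cup R\cup B$. Hence every element of $Q$ competes in Step 4, and the set $Y$ in Step 5 exists by extendibility. Each iteration shrinks $Q$ or examines a new element, so Step 6 is executed at most $2n$ times.

In Step 6, we call $g(o\mid S)$ the *charge* of $o\in Y$, and $g(u\mid S)$ the *gain* of a taken element $u$. Elements of $Z$ and $B$ are never taken. An element of $O$ that is taken is therefore charged in the same iteration or earlier. By submodularity, its charge is at least its gain in every coordinate.

**Lemma 2.** *Throughout Algorithm 2, $\|X\|_\infty\le\delta$, all coordinates of $D$ are at most $1$, and $S$ is feasible.*

*Proof.* The element $u$ and the elements of $Y$ are eligible, so $\|X\|_\infty\le(2k+1)\beta=\delta$. Step 2 then ensures $D_i\le\xi+\delta\le1$.

For a cost coordinate $i$, the charges sum to at least $g_i(O)\ge-1$, and all gains are non-positive. Thus $1\ge D_i\ge-1-k\,g_i(S)$. This gives $g_i(S)\ge-2/k\ge-1$, which is the knapsack constraint. If $c_j(E)=1$, the constraint holds by the definition of eligibility. ∎

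The next lemma is the reason that a short plan suffices.

**Lemma 3.** *We have $|Z|\le q/\beta$ and $|B|\le2m/\beta$. Moreover, the sum of $\|X\|_1$ over all iterations is at most $W$.*

*Proof.* Let $S$ be the final solution. An element enters $Z$ only because $g_i(o\mid S)<-\beta$ for some $i$. Let $Z_i$ be the set of elements of $Z$ with this property. For $i\le m$,

$$0\le f_i(S\cup Z_i)\le f_i(S)-\beta|Z_i|\le1-\beta|Z_i|.$$

For a cost coordinate, $|Z_i|\le1/\beta$ follows from $g_i(O)\ge-1$. The bound on $B$ follows in the same way from $f_i(S\cup O)\le f_i(S)+f_i(O)\le2$.

Now fix a coordinate $i\le m$. By Lemma 1, the gain terms of the vectors $X$ have total absolute value at most $2(k+1)$.

Let $C$ be the set of elements outside $S$ with a negative charge. Since $0\le f_i(S\cup C)\le1+\sum_{o\in C}f_i(o\mid S)$, their charges sum to at least $-1$. The negative charges of elements of $S$ also sum to at least $-1$, because each is at least the corresponding gain. The sum of all charges equals $D_i$ plus the gain terms, which is at most $1+(k+1)$. The charges therefore have total absolute value at most $(k+2)+4$.

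So coordinate $i$ contributes at most $3k+8$. A cost coordinate contributes at most $1+(k+1)$, since $O$ and $S$ are feasible. ∎

**Lemma 4.** *For every outcome of $\mathcal N'$, the final set of Algorithm 2 is a candidate of Algorithm 1.*

*Proof.* Initially and after each reset, $\|D^+-\lambda\|_\infty\le\delta$. Hence $D$ moves by more than $\delta$ before the next reset, and Lemma 3 bounds the number of resets by $W/\delta$.

Form a plan from $E$, the final set $B$, and the successive vectors $\lambda$, each paired with the number of elements taken while it was in use. Suppose that both algorithms have reached the same set $S$, and that Algorithm 2 next takes $u$. The elements available to Algorithm 1 include $u$. All of them competed with $u$ in Step 4, because $R\cap\mathcal N'=\varnothing$. So Algorithm 1 also selects $u$. ∎

We next show that the weights keep all the accounts nearly balanced.

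**Lemma 5.** *With probability at least $3/4$, Algorithm 2 stops with $Q=\varnothing$ and $D_i\le\xi$ for every $i$. If $p=1$, this always happens.*

*Proof.* We claim that $\mathbb E[\lambda\cdot X]\le0$ in every iteration, conditioned on the past. If $w(u)\le0$, then $\lambda\cdot X=w(o)\le w(u)\le0$, where $Y=\{o\}$. Otherwise, the greedy choice gives

$$\lambda\cdot X\le\Bigl(|Y|-\mathbf 1[u\text{ is taken}]\,(k+\sigma\mathbf 1[u\in O])\Bigr)\,w(u).$$

If $u\notin Q$, the factor in parentheses is never positive. If $u\in Q$, then $|Y|=1$. Since $u$ was not examined before, the factor has expectation $1-p(k+\sigma)\le0$. This proves the claim.

Since $\|D^+-\lambda\|_\infty\le2\delta$ and $\|X\|_\infty\le\delta$,

$$\|(D+X)^+\|_2^2\le\|D^++X\|_2^2\le\|D^+\|_2^2+2\lambda\cdot X+5\delta\|X\|_1.$$

Summing over the iterations and applying Lemma 3, the final vector obeys $\mathbb E\|D^+\|_2^2\le5\delta W=\xi^2/4$. By Markov's inequality, $\|D^+\|_2\le\xi$ with probability at least $3/4$. In that event the algorithm must have stopped because $Q=\varnothing$. For $p=1$ there is no randomness. ∎

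The last lemma bounds the damage that $S$ does to $O$. A bound in expectation would not suffice here, because one set must serve all the objectives.

**Lemma 6.** *With probability at least $3/4$, the final set obeys $f_i(S\cup O)\ge(1-p)f_i(O)-\xi$ for every $i\le m$.*

*Proof.* Fix $i$. In this proof, sums range only over elements outside $O$. For an examined element $u$, let $h(u)$ be the value of $f_i(u\mid S\cup O)$ when it is examined. At that time $u$ is eligible and outside $B$, so $|h(u)|\le\beta$. By telescoping and submodularity,

$$\sum_{\text{taken}}h(u)=f_i(S\cup O)-f_i(O),\qquad \sum_{\text{examined}}h(u)\ge f_i(S\cup R\cup O)-f_i(O)\ge-f_i(O).$$

The first sum is at least $-1$. Its positive terms add up to at most $1$ by Lemma 1, since $h(u)$ is at most the gain of $u$. Hence $\sum_{\text{taken}}|h(u)|\le3$.

The quantity $H=\sum_{\text{examined}}(\mathbf 1[u\in\mathcal N']-p)\,h(u)$ is a sum of martingale differences. Therefore

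$$\mathbb E[H^2]\le\beta\,\mathbb E\Bigl[p\sum_{\text{examined}}|h(u)|\Bigr]=\beta\,\mathbb E\Bigl[\sum_{\text{taken}}|h(u)|\Bigr]\le3\beta.$$

Also, $f_i(S\cup O)-f_i(O)\ge H-pf_i(O)$. By Chebyshev's inequality and a union bound, the conclusion fails with probability at most $3m\beta/\xi^2\le1/4$. ∎

*Proof of Theorem 1.* By Lemmata 2 and 4, it suffices to show that the final set of Algorithm 2 obeys the stated bounds. Assume the events of Lemmata 5 and 6, which hold together with probability at least $1/2$. When all objectives are monotone, we need only the first event, and it is certain.

Since $Q=\varnothing$, each element of $O\setminus E$ was either charged or placed in $Z$. Fix $i\le m$, and write $\mathrm{ch}(o)$ and $\mathrm{gn}(o)$ for the $i$-th coordinates of the charge and the gain. Then

$$D_i=\sum_{o\in O\setminus(S\cup Z)}\mathrm{ch}(o)+\sum_{o\in(O\cap S)\setminus E}\bigl(\mathrm{ch}(o)-\sigma\,\mathrm{gn}(o)\bigr)-k\bigl(f_i(S)-f_i(E)\bigr).$$

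The middle sum is non-negative. For $\sigma=1$ this holds because charges dominate gains, and for $\sigma=0$ it holds by monotonicity. Elements of $Z$ have marginals at most $\gamma$, and $\gamma|Z|\le\xi$. Submodularity now gives

$$f_i(S\cup O)-f_i(S)\le\xi+\sum_{o\in O\setminus(S\cup Z)}\mathrm{ch}(o)\le2\xi+kf_i(S).$$

That is, $(k+1)f_i(S)\ge f_i(S\cup O)-2\xi$. If $f_i$ is monotone, the right side is at least $1-2\xi$. Otherwise, Lemma 6 shows that it is at least $\frac k{k+1}f_i(O)-3\xi$. Undoing the normalization gives both bounds.

It remains to treat a linear objective when $\sigma=0$. Here $f_i=\min\{\ell,1\}$, where $\ell$ is linear and $\ell(O)\ge1$. If $\ell(S)\ge1-\gamma$, we are done. Otherwise, for $o\in O\setminus E$, the bound $f_i(o\mid E)\le\gamma$ forces $\ell(o)\le\gamma$. Every charge then equals $\ell(o)$, so

$$\xi\ge D_i=\ell(O\setminus(E\cup Z))-k\,\ell(S\setminus E).$$

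Hence $k\,\ell(S)\ge\ell(O)-\ell(Z)-\xi\ge1-\varepsilon$. ∎

## 5 Stationary Rounding: An Algorithm for Many Objectives

In this section we prove Theorems 2 and 3. When a fractional solution is known explicitly, the algorithm can see what each selection destroys, and guessing becomes unnecessary.

Call a pair $(S,y)$ *valid* if, for every $j$, the vector $y$ is represented as a convex combination of sets $Q\subseteq\mathcal N\setminus S$ with $S\cup Q\in\mathcal I_j$. The pair $(\varnothing,x)$ is valid. In a valid pair, $y_u>0$ implies $S+u\in\bigcap_j\mathcal I_j$.

**Lemma 7.** *Let $(S,y)$ be valid, with $\|y\|_1>k$ and $y_u>0$. In polynomial time one can find a vector $\kappa_u$ such that $0\le\kappa_u\le y$, $\|\kappa_u\|_1=k$, and $(S+u,\,y-\kappa_u)$ is valid.*

*Proof.* Let $y=\sum_Q\mu_Q\mathbf 1_Q$ be the $j$-th representation. For each $Q$ not containing $u$, find $Y_Q\subseteq Q$ with $|Y_Q|\le k_j$ and $(S+u)\cup(Q\setminus Y_Q)\in\mathcal I_j$. Let $z_j=\sum_{Q\not\ni u}\mu_Q\mathbf 1_{Y_Q}$ and $z=y_u\mathbf 1_{\{u\}}+\sum_jz_j$. Then

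$$\|z\|_1\le y_u+k(1-y_u)\le k.$$

Start from the coordinatewise minimum of $z$ and $y$. Raise its coordinates one at a time toward $y$ until its norm is $k$, and call the result $\kappa_u$.

Deleting $u$ and the sets $Y_Q$ from the $j$-th representation leaves a convex combination of sets compatible with $S+u$. This combination dominates $y-\kappa_u$. We remove the excess one coordinate at a time, splitting at most one set per coordinate. ∎

The lemma adds at most $n$ sets to each representation and preserves the common denominator of the coefficients. It can therefore be applied $n$ times in polynomial time.

> **Algorithm 3: StationaryRounding**
>
> 1. Let $S\leftarrow\varnothing$ and $y\leftarrow x$.
> 2. While $\|y\|_1>k$:
>    - Compute $\kappa_u$ for every $u$ in the support of $y$.
>    - Find a stationary distribution $\pi$ of the Markov chain on this support with transition probabilities $P(u,v)=\kappa_u(v)/k$.
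>    - Draw $u\sim\pi$, and let $S\leftarrow S+u$ and $y\leftarrow y-\kappa_u$.
> 3. Add at most one more element to $S$, choosing each $u$ with probability $y_u/k$. Let $y\leftarrow0$ and return $S$.

The output is independent by validity. We refer to the iterations of Step 2, and to Step 3, as *rounds*. Let $e_t$ be the indicator vector of the element selected in round $t$ (zero if there is none), and let $\kappa^t$ be the decrease of $y$ in this round.

**Observation 1.** *We have $\sum_te_t=\mathbf 1_S$, $\sum_t\kappa^t=x$ and $\|\kappa^t\|_1\le k$. Conditioned on the earlier rounds, $\mathbb E[e_t]=\mathbb E[\kappa^t]/k$.*

*Proof.* A selected element leaves the support of $y$, so it is selected only once. The vector $y$ decreases from $x$ to $0$, by at most $k$ per round. In Step 2, the last identity is the stationarity equation $\pi_v=\sum_u\pi_u\kappa_u(v)/k$. In Step 3, both sides equal $y/k$. ∎

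The following lemma turns this equality of expectations into a tail bound.

**Lemma 8.** *Let $(G_t,L_t)$ be a finite adapted sequence in $[0,1]^2$ in which $G_t$ and $L_t$ have the same expectation conditioned on the past. Let $G=\sum_tG_t$ and $L=\sum_tL_t$. Then, for $\eta\in(0,1)$ and $\tau>0$, we have $G\ge(1-\eta)L-2\tau/\eta$ with probability at least $1-e^{-\tau}$.*

*Proof.* By the AM–GM inequality and convexity,

$$(1+\eta)^{L_t/2}(1-\eta)^{G_t/2}\le\frac{(1+\eta)^{L_t}+(1-\eta)^{G_t}}2\le1+\frac\eta2(L_t-G_t).$$

The product of the left sides therefore has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-\tau}$,

$$L\ln(1+\eta)-G\ln\tfrac1{1-\eta}\le2\tau.$$

The lemma follows because $\ln\frac1{1-\eta}\ge\eta$ and $\ln(1+\eta)\ge\eta-\frac{\eta^2}2\ge(1-\eta)\ln\frac1{1-\eta}$. ∎

*Proof of Theorem 2.* Summing the identity of Observation 1 over the rounds gives $\mathbb E[\mathbf 1_S]=x/k$.

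For (1), apply Lemma 8 with $G_t=a\cdot e_t$ and $L_t=a\cdot\kappa^t/k$, and then with the two sequences exchanged.

For (2), use the same sequences with $a$ replaced in round $t$ by the vector of marginals $f(\cdot\mid S_{t-1})$, where $S_{t-1}$ is the solution before that round. This vector is determined by the past. Now $G=f(S)-f(\varnothing)\le f(S)$, while $L\ge\frac1k\sum_ux_uf(u\mid S)$ by submodularity and monotonicity. ∎

To prove Theorem 3, we must find a suitable point to round. We use two known results.

**Claim 1.** *Let $x\in[0,1]^{\mathcal N}$.*

*(a) (Cunningham, 1984) Given a matroid, one can in polynomial time either write $x$ as a convex combination of independent sets or find a rank inequality that $x$ violates.*

*(b) (Carr and Vempala, 2002; Lavi and Swamy, 2011) Suppose that an oracle returns, for every weight vector $w\ge0$ it is given, an independent set of weight at least $w\cdot x/k$. Then $x/k$ can be written as a convex combination of independent sets in polynomial time.*

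*Proof of Theorem 3.* Scale the objectives so that $V_i=1$. Let $\rho=1$ in the matroid case and $\rho=k$ otherwise, so that $\alpha=\rho k+1$.

Given $x\in[0,1]^{\mathcal N}$, we can either obtain the representations needed to round $x/\rho$, or separate $x$ from the convex hull of $\mathcal I$. For matroids, this is Claim 1(a). In general, we run Claim 1(b) with the greedy algorithm as the oracle. Greedy is a $k$-approximation for linear functions. So if it ever returns a set $A$ with $w(A)<w\cdot x/k$, the inequality $w\cdot z\le k\,w(A)$ separates $x$ from the convex hull.

Let $\eta=\varepsilon/4$, and consider the simplex

$$K=(1-\eta)\mathbf 1_O+\eta\cdot\{z\ge0:\|z\|_1\le1\}.$$

It lies in the convex hull of $\mathcal I$ and has volume $\eta^n/n!$. By submodularity and monotonicity, every $z\in K$ satisfies

$$\sum_uz_uf_i(u\mid S)\ge(1-\eta)\bigl(1-f_i(S)\bigr)\qquad\text{for all $i$ and all $S\subseteq\mathcal N$.}\tag{3}$$

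We run the ellipsoid method, starting from a ball that contains $[0,1]^{\mathcal N}$. If the current center $x$ lies outside the cube or is separated as above, we cut. Otherwise, we round $x/\rho$ to a set $S$. If $S$ meets the guarantee of the theorem, we return it. If $x$ violates (3) for this $S$ and some $i$, we cut with that inequality. If neither happens, we round again.

Apply (2) to each objective, suitably scaled, with $\tau=\ln(2m)$. With probability at least $1/2$, for all $i$,

$$\rho k\,f_i(S)\ge(1-\eta)\sum_ux_uf_i(u\mid S)-\frac\varepsilon2.$$

If $x$ also satisfies (3) for this $S$, then $\rho kf_i(S)\ge(1-\eta)^2-f_i(S)-\varepsilon/2$, and so $\alpha f_i(S)\ge1-\varepsilon$ for all $i$.

Thus each rounding attempt yields a solution or a cut with probability at least $1/2$. No cut removes a point of $K$, so the volume of $K$ bounds the number of cuts by a polynomial. The algorithm therefore returns a solution in expected polynomial time. ∎

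## Appendix A: Hardness of Simultaneous Maximization

In this appendix we prove Theorem 4 and show that it is nearly tight. We then show that the factor $k$ in Theorem 2 is optimal. Like Feldman et al. (2017), we construct two systems that few queries cannot distinguish.

Let $\theta$ be a large integer, $h=(k-1)m+1$ and $M=h\theta$. The ground set consists of disjoint parts $N_1,\dots,N_m$, each of size $2hM$. The objectives are $f_i(A)=|A\cap N_i|$, with targets $V_i=M$. Given $O\subseteq\mathcal N$, define the *load* of $A$ in part $i$ by

$$\ell_i(A)=|(A\cap N_i)\setminus O|+\min\{|A\cap N_i\cap O|,\theta\}.$$

Part $i$ is *light* for $A$ if $\ell_i(A)\le\theta$. Let $\mathcal I_O$ consist of the sets that have at most $M$ elements in every part and at least one light part.

**Lemma 9.** *For every $O$, the family $\mathcal I_O$ is a $k$-system.*

*Proof.* Loads are monotone, so $\mathcal I_O$ is an independence system. Let $A$ be a maximal independent subset of $X$, and let $n_j=\min\{|X\cap N_j|,M\}$. No independent subset of $X$ has more than $\sum_jn_j$ elements, so it suffices to show that $\sum_jn_j\le k|A|$.

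Let $i$ be a light part for $A$. Maximality gives $|A\cap N_j|=n_j$ for all $j\ne i$. If also $|A\cap N_i|=n_i$, we are done. Otherwise, maximality forces $i$ to be the only light part and $\ell_i(A)=\theta$. Every part then contains at least $\theta$ elements of $A$, and

$$\sum_jn_j-|A|\le M-\theta=(k-1)m\theta\le(k-1)|A|.\qquad∎$$

*Proof of Theorem 4.* Let $O$ contain $M$ uniformly random elements of each part. Then $O\in\mathcal I_O$, and $O$ meets all the targets. In contrast, every set of $\mathcal I_\varnothing$ has at most $\theta=M/h$ elements in some part.

The two systems disagree on a set $A$ only if some part has $|A\cap N_i|\le M$ and $|A\cap N_i\cap O|>\theta$. For a fixed $A$, the latter count is hypergeometric with mean at most $\theta/2$. By Hoeffding (1963), the systems disagree on $A$ with probability at most $m\,e^{-\theta/(2h)}=e^{-\Omega(n)}$.

Fix the random bits of the algorithm and run it on $\mathcal I_\varnothing$, stopping at its query bound and counting its output as one more query. These queries do not depend on $O$. By a union bound, with probability $1-o(1)$ they all receive the same answers in $\mathcal I_O$. In that event, any independent set that the algorithm outputs on $\mathcal I_O$ also belongs to $\mathcal I_\varnothing$, so its ratio is at least $h$. Averaging yields a fixed $O$ for which this happens with probability $1-o(1)$. ∎

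The bound is nearly attained by letting the objectives take turns, in the spirit of Amanatidis et al. (2024).

**Observation 2.** *Over a $k$-system, let $m$ monotone objectives take turns adding their best available element, until the solution $S$ is maximal. Then $(km+1)f_i(S)\ge V_i-km\max_uf_i(u\mid\varnothing)$ for every $i$.*

*Proof.* Call an element unavailable if it belongs to $S$ or cannot be added to $S$. At most $k|S|$ elements of $O$ are unavailable, because $S$ is a maximal independent subset of its union with them. Suppose that objective $i$ makes $T$ picks. Then $|S|<mt$ before its $t$-th pick, and $|O|<km(T+1)$.

List $O$ in the order in which its elements become unavailable. For $t\ge1$, the elements in positions $kmt+1,\dots,km(t+1)$ are available at pick $t$, so their final marginals are at most the gain of that pick. These gains sum to at most $f_i(S)$. The claim now follows from $V_i\le f_i(S)+\sum_{o\in O}f_i(o\mid S)$. ∎

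Finally, we turn to rounding.

**Observation 3.** *For a single $k$-extendible system, the factor $k$ in the first inequality of (1) cannot be replaced by a smaller constant. For $k$-systems with $k\ge2$, no factor depending only on $k$ is possible.*

*Proof.* Take $m\ge2$ parts of size $kr$, and call $A$ independent if

$$|A|-(1-1/k)\max_i|A\cap N_i|\le r.$$

Adding an element raises the left side by at most $1$, and removing one lowers it by at least $1/k$. In Definition 1 we may therefore take $Y$ to be any $k$ elements of $B\setminus A$, or all of them if there are fewer. So the system is $k$-extendible.

Each part is independent, and the average of the parts has mass $kr/m$ in each of them. However, every independent set has at most $r/(m-1)$ elements in some part. Suppose that the inequality held with a factor $c$ in place of $k$. Apply it to all parts with $\tau=\ln(2m)$, and let $r\to\infty$ and then $\eta\to0$. This gives $c\ge k(m-1)/m$ for every $m$.

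For the second claim, consider the $k$-system $\mathcal I_\varnothing$ and the set $O$ from the proof of Theorem 4. The average of the independent sets $O\setminus N_i$ has mass $(1-1/m)M$ in each part, while every independent set has at most $M/h$ elements in some part. The same argument gives $c\ge(1-1/m)h$, which is unbounded in $m$. ∎
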